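\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\E{\mathbb{E}}
\def\eps{\varepsilon}
\def\cP{\mathcal{P}}
\def\cN{\mathcal{N}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}

\begin{document}

\title{A Superadditive Lower Bound on the Support of\\ Approximate Correlated Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the number of players and the number of actions have a joint effect on the support size of approximate correlated equilibria. For every sufficiently small constant $\eps$, every $n\ge2$ and every large $m$, there is an $n$-player $m$-action game in which all $\eps$-correlated equilibria have support of size $\Omega(\log^{3/2}m\cdot\log^{1/2}n/\log\log m)$. The best previous lower bound was $\Omega(\log n+\log^2m)$, and the upper bound of Babichenko, Barman and Peretz is $O(\log m\,(\log m+\log n))$. Our result implies that their bound cannot be improved to $O(\log n+\log^\gamma m)$ for any $\gamma<3$.

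The games also rule out simple recommendations. When $\log n\le\log^3m/(\log\log m)^2$, every $\eps$-correlated equilibrium recommends $\Omega(\sqrt{\log m\log n}/\log\log m)$ different actions to some player. The proof combines hashing with a fixed-point argument.
\end{abstract}

\section{Introduction}

A correlated equilibrium~\cite{Aumann} is a lottery over action profiles whose private recommendations the players are willing to follow. A mediator who implements one must store the profiles in its support, so the support size is a basic measure of its complexity. Let $K(n,m,\eps)$ be the least $k$ such that every game with $n$ players, $m$ actions per player and payoffs in $[0,1]$ has an $\eps$-correlated equilibrium supported on at most $k$ profiles. In this introduction $\eps$ is a sufficiently small constant and $m$ is large.

Following work on approximate Nash equilibria~\cite{A,LMM}, Babichenko, Barman and Peretz~\cite{BBP,BBP2} proved that
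\begin{equation}\label{eq:bbp}
K(n,m,\eps)=O(\log^2m+\log m\cdot\log n).
\end{equation}
They first find an equilibrium in which each player uses $O(\log m+\log n)$ actions, and then they sample from it, at a cost of $O(\log m)$ profiles per action. For coarse correlated equilibria they obtain the additive bound $O(\log m+\log n)$.

The dependence of (\ref{eq:bbp}) on each parameter separately is now understood. Arieli and Babichenko~\cite{AB} showed that two-action games can require support $\Omega(\log n)$. Balko and \v{C}\'i\v{z}ek refined this to $\Omega(\log n/(\eps^2\log(1/\eps)))$ for uniform distributions over multisets (see~\cite[Theorem 18]{Bolzano}). Soleymani, Jaillet, Farina and Rafiey~\cite{SJFR} showed that two-player games can require support $\Omega(\log^2m/\eps^4)$, which is tight. Together these results give $K=\Omega(\log n+\log^2m)$, and they settle the cases $m=O(1)$ and $n\le\mathrm{poly}(m)$.

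This leaves the mixed term $\log m\cdot\log n$. It comes from a union bound over the players, and one might expect a better argument to remove it, leaving an additive bound as in the coarse case. We show that a mixed term is necessary (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}):
\[
K(n,m,\eps)=\Omega\left(\frac{\log^{3/2}m\cdot\log^{1/2}n}{\log\log m}\right).
\]
This is asymptotically larger than $\log n+\log^2m$ whenever
\[
\log m\,(\log\log m)^2\ll\log n\ll\frac{\log^3m}{(\log\log m)^2}.
\]
For example, if $\log n=\log^2m$, the earlier lower bounds give $\log^2m$, ours gives $\log^{2.5-o(1)}m$, and (\ref{eq:bbp}) gives $\log^3m$. It follows that no bound of the form $O(\log n+\log^\gamma m)$ holds with $\gamma<3$. We also show that the first step of~\cite{BBP} cannot be improved to $O(\log m)$ actions per player, even if arbitrary correlation is allowed. Table~\ref{table:results} collects the bounds. Ours do not match the upper bounds.

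\begin{table}[h]
\begin{center}
\small
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{|c|c|c|}
\hline
 & Support size & Actions recommended to one player\\
\hline
Upper bound~\cite{BBP} & $O(\log^2m+\log m\log n)$ & $O(\log m+\log n)$\\
\hline
Earlier lower bound & $\Omega(\log n+\log^2m)$~\cite{AB,SJFR} & $\Omega(\log m)$~\cite{A}\\
\hline
This paper & $\Omega\Big(\frac{\log^{3/2}m\,\log^{1/2}n}{\log\log m}\Big)$ & $\Omega\Big(\min\Big\{\frac{\sqrt{\log m\log n}}{\log\log m},\frac{\log^2m}{(\log\log m)^2}\Big\}\Big)$\\
\hline
\end{tabular}
\caption{Worst-case bounds for $\eps$-correlated equilibria of $n$-player $m$-action games, for a small constant $\eps$, $n\ge2$ and large $m$.}
\label{table:results}
\end{center}
\end{table}

Our lower bound concerns existence, and it applies to distributions with arbitrary weights. In this it differs from lower bounds for learning with low swap regret~\cite{DDFG,PR} and from hardness results for computing mixtures of few product distributions~\cite{CDFGP}.

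The construction borrows several ideas. As in~\cite{AB}, there is a separate player for each test in an exponentially large family. The game played by each pair of players is a symmetrized form of Alth\"ofer's example~\cite{A}, a device also mentioned in~\cite{SJFR}. The hash functions are random convolutional codes~\cite{Elias}. We analyze them by the second-moment computation behind the leftover hash lemma~\cite{ILL} and by a hybrid argument in the style of Yao~\cite{Yao}. Reading secret keys off the behavior of a decoder is the principle of traitor tracing~\cite{CFN}.

\section{Preliminaries}
\label{sect:prelim}

A game has players $[n]$, action sets $[m]$ and payoff functions $u_i:[m]^n\to[0,1]$. We write $\log$ for the logarithm to base $2$, and we fix $\delta=2^{-10}$.

\begin{definition}
A distribution $x$ over action profiles is an \emph{$\eps$-correlated equilibrium} ($\eps$-CE) if $\E_{a\sim x}[u_i(f(a_i),a_{-i})-u_i(a)]\le\eps$ for every player $i$ and every switching rule $f:[m]\to[m]$.
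\end{definition}

By averaging, the same inequality holds for randomized switching rules. A game can be \emph{padded} by duplicating actions and by adding players who affect no payoff. Merging the duplicates and ignoring the new players turns an $\eps$-CE of the padded game into one of the original game. It increases neither the support nor the number of actions recommended to a player. So it suffices to construct games with at most $n$ players and at most $m$ actions each.

\begin{definition}
A distribution $x$ is \emph{$b$-concentrated} if every player has a set of at most $b$ actions that contains her recommendation with probability at least $1-2\delta$.
\end{definition}

We use two standard facts. The first is the \emph{bounded differences inequality}~\cite{McD}. If $X$ is a function of $r$ independent variables, and changing any one of them changes $X$ by at most $\Delta$, then $\E e^{\mu(X-\E X)}\le e^{\mu^2r\Delta^2/8}$ for all real $\mu$. The second is the \emph{Poincar\'e--Miranda theorem} (see~\cite{Kulpa}). Continuous functions $\psi_1,\dots,\psi_T$ on $[0,w]^T$ have a common zero if each $\psi_t$ is nonpositive where the $t$-th coordinate is $0$ and nonnegative where it is $w$.

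\section{Two Players}
\label{sect:two}

We start with a two-player interaction that we will attach to every player of the large game. Let $h$ and $d$ be powers of two, let $D=h/\delta$, and assume that
\begin{equation}\label{eq:eps}
d\le D\qquad\text{and}\qquad \eps\le\delta\sqrt{d/(300D)}.
\end{equation}
In particular $10\eps\le\delta$.

\begin{lemma}\label{lem:family}
There is a family $\Phi$ of at most $2^dD^4$ functions $\phi:[D]\to\{-1,1\}$ such that $\max_{\phi\in\Phi}\langle\phi,\xi\rangle\ge\sqrt{d/(3D)}\,\|\xi\|_1$ for all $\xi\in\mathbb R^D$.
\end{lemma}

\begin{proof}
We use the fourth moment method~\cite{Berger}. Identify $[D]$ with a field, and take one bit of each value of a random polynomial of degree at most $3$. This gives $4$-wise independent uniform signs $\psi(1),\dots,\psi(D)$ from a sample space of size $D^4$. Split $[D]$ into $d$ groups of equal size. For a group $I$, the sum $S_I=\sum_{p\in I}\psi(p)\xi_p$ has $\E S_I^2=\|\xi_I\|_2^2$ and $\E S_I^4\le3\|\xi_I\|_2^4$. By H\"older's inequality,
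\[
\E|S_I|\ge\|\xi_I\|_2/\sqrt3\ge\sqrt{d/(3D)}\,\|\xi_I\|_1 .
\]
Let $\Phi$ consist of the possible functions $\psi$, with their signs flipped on any set of groups. Then $\max_\phi\langle\phi,\xi\rangle\ge\E\sum_I|S_I|$.
\end{proof}

In a \emph{paired game} every player $i$ has a \emph{twin} $i'$, whose twin is $i$. An action of $i$ consists of a \emph{point} $p_i\in[D]$, a function $\phi_i\in\Phi$, and a \emph{main component}. Her payoff is
\[
u_i=\frac{4+G_i-G_{i'}+M_i}{10},\qquad\text{where}\quad G_i=\phi_i(p_{i'})-\frac1D\sum_{p\in[D]}\phi_i(p).
\]
The \emph{main payoff} $M_i\in[0,2]$ depends only on the main components of the players. Thus $u_i\in[0,1]$. In an $\eps$-CE, no player can raise her expected main payoff by more than $\delta$ by switching her main component.

\begin{lemma}\label{lem:twins}
Assume (\ref{eq:eps}), and let $x$ be an $\eps$-CE of a paired game.
\begin{enumerate}
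\item[(a)] If the support of $x$ has size $k$, then $x$ is $(k/h)$-concentrated.
\item[(b)] Suppose that $x$ is $b$-concentrated. Let $Z_1$ be a function of the action of a player, and $Z_2$ a function of the action of her twin. Then there is a set $C$ of at most $b/h$ values with $\Pr(Z_1=Z_2\notin C)\le4\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a player $i$. Her twin can switch to a uniformly random point, so $\E G_i\le10\eps$. Let $\xi(a_i)$ be the conditional law of $p_{i'}$ given $a_i$, minus the uniform law. Player $i$ can switch to the best $\phi$ for each $a_i$, so $\E\max_\phi\langle\phi,\xi(a_i)\rangle\le20\eps$. Lemma~\ref{lem:family} and (\ref{eq:eps}) give $\E\|\xi(a_i)\|_1\le2\delta$. Hence, for any sets $J(a_i)$ of at most $h$ points,
\begin{equation}\label{eq:hide}
\Pr\big(p_{i'}\in J(a_i)\big)\le h/D+\tfrac12\E\|\xi(a_i)\|_1\le2\delta .
\end{equation}

(a) At most $k/h$ actions of $i$ occur in more than $h$ profiles of the support. For every other action $a_i$, let $J(a_i)$ be the set of the twin's points in the profiles where $a_i$ occurs. By (\ref{eq:hide}), these other actions have total probability at most $2\delta$.

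(b) Let $B$ be a set of at most $b$ actions of $i'$ with probability at least $1-2\delta$. Let $C$ be the set of values that $Z_2$ takes on more than $h$ members of $B$. If $Z_1(a_i)\notin C$, let $J(a_i)$ consist of the points of those members of $B$ on which $Z_2$ equals $Z_1(a_i)$. Otherwise let $J(a_i)$ be empty. The event $Z_1=Z_2\notin C$ implies that $a_{i'}\notin B$ or $p_{i'}\in J(a_i)$.
\end{proof}

With $d=\Theta(\log m)$ and $h=\Theta(d/\eps^2)$, the next proposition recovers the order of the two-player bound of~\cite{SJFR}.

\begin{proposition}\label{prop:two}
Assume (\ref{eq:eps}). An $\eps$-CE of a paired game is not $b$-concentrated for any $b<h$, and its support has size at least $h^2$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:twins}(b) with $Z_1=Z_2=0$. The set $C$ cannot be empty, so $b\ge h$. Now use Lemma~\ref{lem:twins}(a).
\end{proof}

Lemma~\ref{lem:twins} shows how to do better. If the actions of two twins reveal a common \emph{label} that is spread over $T$ values, then the support has size $\Omega(Th^2)$. We will use the other players to force such a label.

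\section{Many Players}

\begin{theorem}\label{thm:main}
There are absolute constants $c,\eps_0>0$ and $m_0$ such that the following holds. Let $n\ge2$, $m\ge m_0$ and $m^{-1/40}\le\eps\le\eps_0$, and put
\[
\lambda=\log\frac{\log m}{\eps},\qquad Q=\min\left\{\frac{\eps}{\lambda}\sqrt{\frac{\log n}{\log m}},\ \frac{\log m}{\lambda^2}\right\}.
\]
There is an $n$-player $m$-action game in which every $\eps$-CE
\begin{enumerate}
\item[(a)] has support of size at least $c\max\{1,Q\}\cdot\log^2m/\eps^4$, and
\item[(b)] recommends at least $c\max\{1,Q\}\cdot\log m/\eps^2$ different actions to some player.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
For every $\eps\le\eps_0$, every $n\ge2$ and all sufficiently large $m$,
\[
K(n,m,\eps)=\Omega\left(\log n+\log^2m+\frac{\log^{3/2}m\cdot\log^{1/2}n}{\log\log m}\right).
\]
In particular, $K(n,m,\eps)$ is not $O(\log n+\log^\gamma m)$ for any $\gamma<3$.
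\end{corollary}

\begin{proof}
We may take $\eps=\eps_0<1/4$. Theorem 4 of~\cite{AB}, together with padding, gives $K=\Omega(\log n)$. Theorem~\ref{thm:main} gives the second term. It also gives the third term if $\log n\le\log^3m/(\log\log m)^2$, and otherwise the third term is at most $\log n$. For the last claim, take $\log n=\Theta(\log^{\gamma'}m)$ with $\max\{\gamma,1\}<\gamma'<3$, and note that $(3+\gamma')/2>\gamma'$.
\end{proof}

The theorem follows from the next proposition, which we prove in the rest of the section.

\begin{proposition}\label{prop:main}
Let $h$ be a power of two that exceeds a sufficiently large absolute constant, and let $T$ be an integer with $2\le T\le\delta h/(20\log^2h)$. Assume (\ref{eq:eps}). There is a paired game with at most $2^{(300/\delta)T^2h\log^2h}$ players, and at most $h^{21T}$ main components per player, in which no $\eps$-CE is $(Th/2)$-concentrated.
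\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $d$ be the largest power of two that is at most $\frac13\log m$. Let $h$ be the largest power of two that is at most $\delta^3d/(300\eps^2)$. For small $\eps_0$ and large $m_0$ we have $h=\Theta(\log m/\eps^2)$, $\log m\le h\le D\le\log m/\eps^2$ and $\log h\le2\lambda$, and (\ref{eq:eps}) holds. Since $\eps\ge m^{-1/40}$, the number of choices of a point and a function is at most $2^dD^5\le m^{2/3}$.

Put $T=\lfloor c'Q\rfloor$ for a small absolute constant $c'$. If $T<2$, then $Q=O(1)$, and we apply Proposition~\ref{prop:two} to two players with trivial main components. Suppose that $T\ge2$. The bound $Q\le\log m/\lambda^2$ gives $T\le\delta h/(20\log^2h)$ and $h^{21T}\le m^{1/3}$. The other bound on $Q$ gives $(300/\delta)T^2h\log^2h\le\log n$. So the game of Proposition~\ref{prop:main} has at most $n$ players and at most $m$ actions per player. Each of its $\eps$-CEs recommends more than $Th/2$ actions to some player. By Lemma~\ref{lem:twins}(a), it also has support larger than $Th^2/2$.
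\end{proof}

\subsection{Construction}

Here is the plan. The game has \emph{key holders}, who are paid for choosing keys that the other players cannot predict. Given an equilibrium that is $b$-concentrated, we sample keys that occur in it and list them in a word $v$ of $T$ blocks. Blocks of about $b$ keys are enough for a typical profile to find one of its own keys in every block.

The game also has \emph{testers} for every possible hash value of every word, and they are asked to guess further hash bits. At any profile the testers' actions decode some prefix of $v$, and the length of this prefix is the label. The payoff functions have an advantage over the testers, because they see the current keys. We use this advantage to make the testers reveal the label, and to make the label stable under small changes in the lengths of the hashes. A fixed-point argument then finds lengths for which the label is spread out. A tester is named by about $Tb\approx T^2h$ bits, which determines the number of players.

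\paragraph{Parameters.} Put
\[
b=Th/2,\quad N=h^4,\quad q=h^{26},\quad r=\Big\lceil\frac{2b}{\delta}\ln\frac T\delta\Big\rceil,\quad w=30r\log h,\quad\theta=20\log h .
\]
We use freely that $h$ is large. In particular $T\le h/4$, $r\le(2/\delta)Th\log h$, $Tr\le h^3$ and $1/h\le\delta/8$.

\paragraph{Words and hashes.} A \emph{token} is a pair $(j,\kappa)\in[N]\times[q]$. A \emph{block} is a sequence of $r$ tokens, so there are $2^w$ blocks. A \emph{word} $\alpha=(\alpha_1,\dots,\alpha_{|\alpha|})$ is a sequence of at most $T$ blocks, possibly empty. We write $\alpha[s]$ for its prefix of length $s$, and $\alpha^-$ for $\alpha[|\alpha|-1]$.

Identify the blocks with distinct elements of the field $\mathbb F$ of order $2^{w+\theta}$, and write field elements as bit strings in a fixed basis. For a \emph{seed} $g\in\mathbb F^T$ and $1\le t\le|\alpha|$, let
\[
H^g_t(\alpha)=\sum_{s=1}^t g_{t-s+1}\,\alpha_s .
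\]
These hashes have the following property.
\begin{itemize}
\item[(H)] If the longest common prefix of $\alpha$ and $\beta$ has length $s$ and $g$ is uniform, then the differences $H^g_t(\alpha)-H^g_t(\beta)$, for $s<t\le\min\{|\alpha|,|\beta|\}$, are independent and uniform.
\end{itemize}
Indeed, the difference at $t=s+i$ is $g_i(\alpha_{s+1}-\beta_{s+1})$ plus a function of $g_1,\dots,g_{i-1}$.

A \emph{length vector} is an element $\ell$ of $\{0,\dots,w\}^T$. Write $\ell(s,t)=\ell_{s+1}+\dots+\ell_t$. Two length vectors are \emph{neighbors} if $|\ell(s,t)-\ell'(s,t)|\le1$ for all $s<t$. Each one has at most $3^T$ neighbors, itself included. Given $\ell$ and $g$, the $t$-th \emph{clue} of $\alpha$ consists of the first $\ell_t$ bits of $H_t^g(\alpha)$, and the $t$-th \emph{check} consists of the last $\theta$ bits.

\paragraph{Players.} There are $N$ key holders, paired up as twins in any way. The main component of key holder $j$ is a key $\kappa_j\in[q]$. The $N$ tokens $(j,\kappa_j)$ are the \emph{current} tokens of the profile.

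There is a tester $(\ell,g,y,\iota)$ for every length vector $\ell$, seed $g$, sequence $y=(y_1,\dots,y_T)$ with $y_t\in\{0,1\}^{\ell_t}$, and $\iota\in\{1,2\}$. Testers who differ only in $\iota$ are twins. The main component of this tester is a pair $(z,\ell')$, where $z=(z_1,\dots,z_T)$ with $z_t\in\{0,1\}^\theta$, and $\ell'$ is a neighbor of $\ell$. For this tester, a word $\alpha$ \emph{fits $y$} if its clues under $(\ell,g)$ are $y_1,\dots,y_{|\alpha|}$. It \emph{fits $z$} if its checks under $g$ are $z_1,\dots,z_{|\alpha|}$.

The number of players is at most $N+2(w+1)^T2^{(2w+\theta)T}\le2^{5wT}$, and $5wT\le(300/\delta)T^2h\log^2h$. Each player has at most $\max\{q,2^{\theta T}3^T\}\le h^{21T}$ main components. These are the bounds in Proposition~\ref{prop:main}.

\paragraph{What the testers know.} For a length vector $\ell$ and a word $\alpha$, define a random experiment $\cE_\ell(\alpha)$. Choose $g$ and $\iota$ uniformly. For $t\le|\alpha|$, let $y_t$ and $\hat z_t$ be the $t$-th clue and check of $\alpha$. For $t>|\alpha|$, let them be independent uniform strings of lengths $\ell_t$ and $\theta$. The experiment selects the tester $(\ell,g,y,\iota)$.

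Fix an action profile and three thresholds $\omega=(\omega_1,\omega_2,\omega_3)\in[h^{-6},2h^{-6}]^3$. We make the following definitions in order, each for all $\ell$. Ties between words are broken in a fixed order.

\begin{enumerate}
\item Let $f^\ell_t(\alpha)$ be the probability, in $\cE_\ell(\alpha)$, that the selected tester plays $z_t=\hat z_t$. The set $\cP_\ell$ of \emph{predicted} words consists of the nonempty $\alpha$ with $\max_t|f^\ell_t(\alpha)-f^\ell_t(\alpha^-)|\ge\omega_1$.

\item The \emph{output} of a tester $(\ell,g,y,\iota)$ who plays $(z,\ell')$ is the set of tokens in the longest word of $\cP_{\ell'}$ that fits both $y$ and $z$. It is empty if there is no such word. Let $F^\ell_e(\alpha)$ be the probability, in $\cE_\ell(\alpha)$, that the selected tester's output contains the token $e$. Let $F^\ell(\alpha)$ be the vector of these probabilities.

\item The \emph{basic} words for $\ell$ are the empty word, the words of $\cP_\ell$, and the nonempty $\alpha$ with $\|F^\ell(\alpha)-F^\ell(\alpha^-)\|_2\ge\omega_2$. The set $\cN_\ell$ of \emph{noticed} words is the closure of the basic words under the following rule: if $\alpha\in\cN_\ell$ and $\ell_{|\alpha|+1}=w$, then every extension of $\alpha$ by one block is in $\cN_\ell$.

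\item A \emph{context} is a pair $(\ell,\alpha)$. The \emph{weight} of a token $e$ in this context is
\[
F^\ell_e(\alpha)+\sum_\beta2^{-\ell(|\alpha|,|\beta|)},
\]
where the sum is over the $\beta\in\cN_\ell$ that properly extend $\alpha$ and contain $e$ in the block $\beta_{|\alpha|+1}$. The token is \emph{heavy} in the context if its weight is at least $\omega_3$.
\end{enumerate}
These objects depend only on $\omega$ and the testers' main components. They do not depend on the keys.

A token is \emph{fresh} in a context if it is current and not heavy there. A word $\beta$ is \emph{$\ell$-certified} if, for every $s<|\beta|$, the block $\beta_{s+1}$ contains a token that is fresh in $(\ell,\beta[s])$. Prefixes of an $\ell$-certified word are $\ell$-certified.

\paragraph{Payoffs.} The main payoff of a player is the expectation of her \emph{score} when $\omega$ is uniform in $[h^{-6},2h^{-6}]^3$.

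For a context $\chi$, let $N_\chi$ be the number of current tokens that are heavy in $\chi$. Let $\nu$ be the distribution on contexts with $\nu(\chi)$ proportional to $2^{N_\chi}$. The score of key holder $j$ is
\[
1-\nu\{\chi:(j,\kappa_j)\text{ is heavy in }\chi\}.
\]

The \emph{target} of a tester $(\ell,g,y,\iota)$ is the longest $\ell$-certified word of $\cN_\ell$ that fits $y$. It exists because the empty word qualifies. Her score is $S_1+S_2$, where
\begin{align*}
S_1&=\mathbf 1[\text{the target fits }z],\\
S_2&=\mathbf 1[\text{her output contains a token that is fresh in }(\ell,\text{target})].
\end{align*}

This completes the game. The next two lemmas hold at every action profile. They are proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:count}
For every $\omega$, every $\ell$, every word $\alpha$ of length $s$ and every $t>s$, at most $h^{16}2^{\ell(s,t)}$ words of $\cN_\ell$ have length $t$ and extend $\alpha$. At most $2h^{25}$ tokens are heavy in any context.
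\end{lemma}

\begin{lemma}\label{lem:influence}
Suppose that one tester changes her action. With probability at least $1-1/h$ over $\omega$, all sets of predicted words, noticed words and heavy tokens stay the same.
\end{lemma}

\subsection{Analysis}

Assume, for a contradiction, that $x$ is a $b$-concentrated $\eps$-CE of this game. Let $\Omega$ be the probability space of pairs $(a,\omega)$, where $a\sim x$ and $\omega$ is uniform and independent of $a$. This space has no atoms.

We first show that the testers cannot predict many current keys, even in the most favorable context.

\begin{lemma}\label{lem:keys}
$\E\max_\chi N_\chi\le2\delta N$.
\end{lemma}

\begin{proof}
Fix $(a,\omega)$ and a key holder $j$. Define $\nu_j$ in the same way as $\nu$, but without counting the token of $j$. Whatever key $\kappa$ she chooses, the resulting $\nu$ is at most $2\nu_j$ pointwise. So her score is at least $1-2\nu_j\{\chi:(j,\kappa)\text{ is heavy in }\chi\}$. By Lemma~\ref{lem:count}, a uniformly random key gives her an expected score of at least $1-4h^{25}/q=1-4/h$. Her expected score under $x$ is therefore at least $1-\delta-4/h$. Summing over $j$,
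\[
\E\sum_\chi\nu(\chi)N_\chi\le(\delta+4/h)N .
\]
Next, $\max_\chi N_\chi\le\log\sum_\chi2^{N_\chi}$, and the right side equals $\sum_\chi\nu(\chi)N_\chi$ plus the entropy of $\nu$. There are at most $2(w+1)^T2^{wT}$ contexts, so this entropy is at most $2wT+1\le61h^3\log h\le\delta N/2$.
\end{proof}

Now we choose the word on which we test the equilibrium. It has to work for all length vectors at once, because the final length vector will depend on it.

\begin{lemma}\label{lem:word}
There is a word $v$ of length $T$ such that $\Pr(v\text{ is $\ell$-certified})\ge1-12\delta$ for every $\ell$.
\end{lemma}

\begin{proof}
For each $j$, at most $b$ events of the form $\{\kappa_j=\kappa\}$ cover probability at least $1-2\delta$. Cut each of them into \emph{cells} of probability exactly $\delta/b$, discarding a remainder of probability less than $\delta/b$. The cells of $j$ cover probability at least $1-3\delta$, and $\kappa_j$ is constant on each cell. Call $\zeta\in\Omega$ \emph{good} if
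\[
\#\{j:\zeta\text{ is in no cell of }j\}+\max_\chi N_\chi(\zeta)\le N/2 .
\]
By Lemma~\ref{lem:keys} and Markov's inequality, the good points have probability at least $1-10\delta$.

Generate the $Tr$ tokens of $v$ by independent \emph{draws}. A draw consists of a uniform $j\in[N]$ and an independent random $\zeta'\in\Omega$, and it produces the token $(j,\kappa_j(\zeta'))$. Fix $\ell$. A draw $(j,\zeta')$ in block $s+1$ \emph{serves} $\zeta$ if $\zeta$ and $\zeta'$ lie in the same cell of $j$ and the token produced is not heavy in $(\ell,v[s])$ at $\zeta$. That token is then fresh in $(\ell,v[s])$ at $\zeta$. Let $X_s$ be the probability of the set of good points that no draw in block $s+1$ serves. Then $v$ fails to be $\ell$-certified on a set of probability at most $10\delta+\sum_{s<T}X_s$.

Condition on the draws in the first $s$ blocks. Each draw in block $s+1$ serves a given good point with probability at least $\delta/(2b)$. So the conditional mean of $X_s$ is at most $e^{-r\delta/(2b)}\le\delta/T$. A draw serves only points in one cell, so changing it changes $X_s$ by at most $\delta/b$. Applying the bounded differences inequality to one block at a time gives, for $\mu>0$,
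\[
\E\exp\Big(\mu\Big(\sum_sX_s-\delta\Big)\Big)\le\exp\Big(\frac{\mu^2Tr\delta^2}{8b^2}\Big).
\]
By Markov's inequality with the best $\mu$, the probability that $\sum_sX_s\ge2\delta$ is at most
\[
\exp\Big(-\frac{2b^2}{Tr}\Big)\le\exp\Big(-\frac{\delta h}{4\log h}\Big).
\]
The number of length vectors is $(w+1)^T\le e^{4T\log h}\le e^{\delta h/(5\log h)}$. A union bound completes the proof.
\end{proof}

Fix this word $v$. The \emph{label} for a length vector $\ell$ is the random variable
\[
Y_\ell=\max\{t:v[t]\in\cN_\ell\}\in\{0,\dots,T\}
\]
on $\Omega$. Consider also the tester selected by $\cE_\ell(v)$, with $g$ and $\iota$ independent of $(a,\omega)$. Her sequence $y$ consists of the clues of $v$. Let $Z$ be the largest $t$ such that $v[t]$ fits her guess $z$. For fixed $g$, this is a function of her own action.

\begin{lemma}\label{lem:label}
For every length vector $\ell$:
\begin{enumerate}
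\item[(a)] $\Pr(Z\ne Y_\ell)\le43\delta$;
\item[(b)] $\Pr(Y_{\ell'}>Y_\ell)\le86\delta$ for every neighbor $\ell'$ of $\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $Y=Y_\ell$. Call a word \emph{false} if it is not a prefix of $v$. We say that a false word \emph{leaves $v$ at $s$} if its longest common prefix with $v$ has length $s$.

\emph{Step 1: the target is usually $v[Y]$.} Fix $(a,\omega)$. Let $\beta\in\cN_\ell$ be an $\ell$-certified false word that leaves $v$ at $s$. By (H), it fits $y$ with probability $2^{-\ell(s,|\beta|)}$. This number is one of the terms in the weight of some fresh token in the context $(\ell,v[s])$. There are at most $N$ fresh tokens in a context, and each has weight below $2h^{-6}$. So the probability that any such $\beta$ fits $y$ is at most $2TNh^{-6}\le1/h$.

Let $\cG$ be the event that $v$ is $\ell$-certified and the target is $v[Y]$. The bound just proved and Lemma~\ref{lem:word} give $\Pr(\cG)\ge1-13\delta$.

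\emph{Step 2: the tester knows little beyond $v[Y]$.} Fix $(a,\omega)$ again, and let $1\le\tau\le T$. We have $f^\ell_\tau(v[\tau-1])=2^{-\theta}$, because $\hat z_\tau$ is uniform and independent of the selected tester in that experiment. Summing the increments of $f_\tau^\ell$ along the prefixes of $v$ gives:
\begin{equation}\label{eq:blind}
\text{if $v[t]\notin\cP_\ell$ for all $t\ge\tau$, then }\Pr_{g,\iota}(Z\ge\tau)\le f^\ell_\tau(v)\le2^{-\theta}+2Th^{-6}\le1/h .
\end{equation}
In the same way, the definition of $Y$ gives $\|F^\ell(v)-F^\ell(v[Y])\|_2\le2Th^{-6}$. Each token $e$ that is fresh in $(\ell,v[Y])$ has $F^\ell_e(v[Y])<2h^{-6}$. By the Cauchy--Schwarz inequality, the tester's output contains one of these tokens with probability at most
\[
2Nh^{-6}+2\sqrt N\,Th^{-6}\le1/h .
\]
Together with Step 1, this gives $\E S_2\le14\delta$.

\emph{Step 3: a deviation.} Fix a neighbor $\ell'$. Let the tester switch her main component to $(z^*,\ell')$, where $z^*$ is the sequence of checks of $v$ under her seed. Let $S_1'$ and $S_2'$ be her scores after the switch, computed with the predicted words, noticed words and heavy tokens of the original profile. By Lemma~\ref{lem:influence}, this changes her expected score by at most $2/h$. The equilibrium inequality holds for each $(g,\iota)$, and averaging gives
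\[
\E S_1'+\E S_2'\le\E S_1+\E S_2+2\delta .
\]
We have $S'_1=1$ on $\cG$. So $1-13\delta+\E S_2'\le\E S_1+16\delta$, and therefore
\begin{equation}\label{eq:two}
\E S_1\ge1-29\delta\qquad\text{and}\qquad\E S_2'\le29\delta .
\end{equation}

If $\cG$ holds and $S_1=1$, then $Z\ge Y$. Hence $\Pr(Z<Y)\le42\delta$. By (\ref{eq:blind}) with $\tau=Y+1$, we have $\Pr(Z>Y)\le1/h$. This proves (a). Using (\ref{eq:blind}) with $\tau=Y$ instead, we also obtain, for every $\ell$,
\begin{equation}\label{eq:pred}
\Pr\big(Y_\ell\ge1\text{ and }v[Y_\ell]\notin\cP_\ell\big)\le\Pr(Z<Y)+1/h\le43\delta .
\end{equation}

\emph{Step 4: stability.} Fix $(a,\omega)$. By (H), a false word of length $t$ that leaves $v$ at $s$ fits both $y$ and $z^*$ with probability at most $2^{-\ell(s,t)-\theta}$. By Lemma~\ref{lem:count}, the set $\cP_{\ell'}$ contains at most $h^{16}2^{\ell'(s,t)}\le2h^{16}2^{\ell(s,t)}$ such words. So the probability that some false word of $\cP_{\ell'}$ fits both is at most $2T^2h^{-4}\le\delta$.

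Suppose that no false word of $\cP_{\ell'}$ fits both, that $\cG$ holds, that $Y_{\ell'}>Y$, and that $v[Y_{\ell'}]\in\cP_{\ell'}$. Then the output after the switch is the set of tokens of $v[Y_{\ell'}]$, which includes those of the block $v_{Y+1}$. Since $v$ is $\ell$-certified, one of them is fresh in $(\ell,v[Y])$. So $S_2'=1$. By (\ref{eq:two}), and by (\ref{eq:pred}) applied to $\ell'$,
\[
\Pr(Y_{\ell'}>Y)\le29\delta+\delta+13\delta+43\delta=86\delta .\qedhere
\]
\end{proof}

Part (b) applies to both orders of a pair of neighbors, so their labels differ with probability at most $172\delta$. We now show that labels with this stability must be spread out for some length vector.

\begin{lemma}\label{lem:spread}
There is a length vector $\ell$ such that $\Pr(Y_\ell\in C)\le|C|/(T+1)+184\delta$ for every $C\subseteq\{0,\dots,T\}$.
\end{lemma}

\begin{proof}
Let $\pi_t(\ell)=\Pr(Y_\ell=t\text{ and $v$ is $\ell$-certified})$. For $1\le t\le T$ we have two boundary conditions.
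\begin{itemize}
\item If $\ell_t=w$, then $\pi_{t-1}(\ell)=0$. Indeed, $v[t-1]\in\cN_\ell$ then implies $v[t]\in\cN_\ell$.
\item If $\ell_t=0$, then $\pi_t(\ell)=0$. Indeed, if $v[t]\in\cN_\ell$, then every token of $v_t$ has weight at least $1$ in $(\ell,v[t-1])$, so $v$ is not $\ell$-certified.
\end{itemize}

We extend $\pi_t$ to real vectors $\bar\ell\in[0,w]^T$ by rounding the partial sums with a common shift. For $\xi\in[0,1)$, let
\[
\ell^\xi_t=\lfloor\bar\ell(0,t)+\xi\rfloor-\lfloor\bar\ell(0,t-1)+\xi\rfloor .
\]
Each sum $\ell^\xi(s,t)$ is the floor or the ceiling of $\bar\ell(s,t)$. So every $\ell^\xi$ is a length vector, and any two of them are neighbors. Put $\pi_t(\bar\ell)=\int_0^1\pi_t(\ell^\xi)\,d\xi$. These functions are continuous, they satisfy the same boundary conditions, and their sum is at most $1$.

Apply the Poincar\'e--Miranda theorem to $\pi_t-\pi_{t-1}$, for $t=1,\dots,T$. We get a point $\bar\ell$ at which $\pi_0,\dots,\pi_T$ are equal, and so each is at most $1/(T+1)$. Let $\ell$ be the rounding of this point with $\xi=0$. For every $\xi$, Lemmas~\ref{lem:word} and~\ref{lem:label}(b) give
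\[
\Pr(Y_\ell\in C)\le\Pr(Y_{\ell^\xi}\in C)+172\delta\le\sum_{t\in C}\pi_t(\ell^\xi)+184\delta .
\]
Integrating over $\xi$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Take $\ell$ from Lemma~\ref{lem:spread}. For a seed $g$, let $Z_1$ and $Z_2$ be the values of $Z$ for the two twins $(\ell,g,y,\iota)$ whose $y$ consists of the clues of $v$. By Lemma~\ref{lem:label}(a), some $g$ satisfies $\Pr(Z_1=Z_2=Y_\ell)\ge1-86\delta$. By Lemma~\ref{lem:twins}(b), there is then a set $C$ of at most $b/h=T/2$ values with $\Pr(Y_\ell\in C)\ge1-90\delta$. Lemma~\ref{lem:spread} gives $1-90\delta\le\frac12+184\delta$, which is false for $\delta=2^{-10}$.
\end{proof}

\section{Discussion}

For a small constant $\eps$ and $\log n=\log^\gamma m$ with $1<\gamma<3$, the worst-case support size lies between $(\log m)^{(\gamma+3)/2-o(1)}$ and $O(\log^{\gamma+1}m)$. The earlier lower bounds gave the exponent $\max\{2,\gamma\}$. We have not determined the true exponent.

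The square root in our bound has a simple source. Forcing $T$ labels takes $T$ blocks. Each block must meet the keys of almost every profile, and a key holder may use about $Th$ keys. So the name of a tester grows quadratically in $T$, while the support grows linearly. We do not know whether every construction must pay this price.

\medskip
\noindent\textbf{Open Question 1:} For fixed $\eps$, is $K(n,m,\eps)=O(\log n+\log^2m+\log^{3/2}m\cdot\log^{1/2}n)$?

\medskip
A positive answer would make Corollary~\ref{cor:main} tight up to the factor $\log\log m$.

Our bound on the number of actions recommended to one player stops growing with $n$ once it reaches $(\log m/\log\log m)^2$. One reason is that a tester's action must hold a guess for every block.

\medskip
\noindent\textbf{Open Question 2:} Is it true that for every $\gamma$ there are $\eps>0$ and games with arbitrarily large $m$, and any number of players, in which every $\eps$-CE recommends at least $\log^\gamma m$ actions to some player?

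\appendix

\section{Proofs of Lemmas~\ref{lem:count} and~\ref{lem:influence}}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Fix the profile, $\omega$, $\ell$, $\alpha$ and $t>s=|\alpha|$, and work in the experiment $\cE_\ell(\alpha)$. Fix $\tau\in\{0,\dots,T\}$. For $s<i\le t$, let $X_i=y_i$ if $i\ne\tau$, and let $X_i=(y_i,\hat z_i)$ if $i=\tau$. Let $k_i$ be the number of bits in $X_i$. For an extension $\beta$ of $\alpha$ with $|\beta|\le t$, define
\[
\rho_\beta=\prod_{s<i\le|\beta|}2^{k_i}\,\mathbf 1\big[X_i\text{ equals the corresponding bits of }H_i^g(\beta)\big].
\]
Let $V$ be a function of $g,\iota,y$ and, if $\tau\ge1$, of $\hat z_\tau$. Its mean in the experiment $\cE_\ell(\beta)$, which we denote by $\E_\beta V$, equals $\E[V\rho_\beta]$.

Suppose that the longest common prefix of two such words $\beta,\beta'$ has length $s'$. Averaging first over the $X_i$ and then over $g$, and using (H), we get
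\[
\E[\rho_\beta\rho_{\beta'}]=2^{k_{s+1}+\dots+k_{s'}} .
\]
If $\beta\ne\beta'$ both have length $t$, then replacing $\beta$ by $\beta^-$, or $\beta'$ by $\beta'^-$, does not change the longest common prefix. So the functions $\rho_\beta-\rho_{\beta^-}$ with $|\beta|=t$ are pairwise orthogonal. Each has squared norm at most $2^{k_{s+1}+\dots+k_t}$. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\sum_{\beta}\big(\E_\beta V-\E_{\beta^-}V\big)^2\le2^{k_{s+1}+\dots+k_t}\,\E V^2,
\end{equation}
where the sum is over the extensions of $\alpha$ of length $t$.

First take $\tau\ge1$ and $V=\mathbf 1[z_\tau=\hat z_\tau]$. If $s<\tau\le t$, then $\sum_ik_i=\ell(s,t)+\theta$ and $\E V^2=2^{-\theta}$. Otherwise $\sum_ik_i=\ell(s,t)$ and $\E V^2\le1$. In both cases the right side of (\ref{eq:bessel}) is at most $2^{\ell(s,t)}$. Summing over $\tau$ and using $\omega_1\ge h^{-6}$, we see that at most $Th^{12}2^{\ell(s,t)}$ of the words $\beta$ are predicted.

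Next take $\tau=0$, and let $V$ indicate that the output contains the token $e$. An output has at most $Tr\le h^3$ tokens. Summing (\ref{eq:bessel}) over $e$ therefore gives
\[
\sum_\beta\|F^\ell(\beta)-F^\ell(\beta^-)\|_2^2\le h^32^{\ell(s,t)} .
\]
So at most $h^{15}2^{\ell(s,t)}$ of the words $\beta$ reach the threshold $\omega_2$. In total, for every $t>s$, at most $2h^{15}2^{\ell(s,t)}$ extensions of $\alpha$ of length $t$ are basic.

Every noticed word of length $t$ has a basic prefix, of some length $t'$, such that $\ell_i=w$ for all $t'<i\le t$. If this happens with some $t'\le s$, then $\alpha$ has only $2^{w(t-s)}=2^{\ell(s,t)}$ extensions of length $t$ in all. Each $t'>s$ accounts for at most $2h^{15}2^{\ell(s,t')}2^{w(t-t')}=2h^{15}2^{\ell(s,t)}$ extensions of $\alpha$. Since $1+2Th^{15}\le h^{16}$, the first claim follows.

A block has at most $r$ tokens. By the first claim, the total weight of all tokens in a context is at most $Tr+Trh^{16}\le2h^{19}$. So at most $2h^{25}$ tokens have weight $h^{-6}$ or more.
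\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:influence}]
Let $\ell$ be the tester's length vector. An experiment $\cE_\ell(\alpha)$ selects her with probability at most $\eta=2^{-(w+\theta)T}$, the probability of her seed. Experiments for other length vectors never select her. We expose the three thresholds in order.

Each number that is compared with $\omega_1$ changes by at most $2\eta$. Condition on an $\omega_1$ for which the predicted words are unchanged. Then the outputs of all other testers are unchanged. So each vector $F^\ell(\alpha)$ changes by at most $\eta\sqrt{2Tr}\le\eta h^2$ in norm, and each number that is compared with $\omega_2$ changes by at most $2\eta h^2$. Condition further on an $\omega_2$ for which the noticed words are unchanged. Then each weight changes by at most $\eta$.

At every stage only the numbers that belong to $\ell$ can change. There are at most $2\cdot2^{wT}$ words, and hence at most $2\cdot2^{wT}(2+Nq)\le4h^{30}2^{wT}$ such numbers in all. Each threshold is uniform on an interval of length $h^{-6}$ and is independent of the earlier ones. So it separates the old and new values of a given number with probability at most $2\eta h^8$. The probability of any change is therefore at most $8h^{38}2^{-\theta T}\le8h^{-2}\le1/h$, where we used $T\ge2$.
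\end{proof}

\end{document}
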